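\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\title{A Short Proof That Constant-Size Groups Are Optimal\\ In A Representative Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Magdon-Ismail and Xia, voters form groups, every group sends one
representative, and the representatives settle a binary issue by majority. Their main
theorem bounds the optimal group size by an explicit constant. We prove it by counting
vote patterns, with no estimate of any binomial coefficient.
\begin{enumerate}
\item We obtain the same constant under the same hypotheses. The only exclusion is a
boundary case with a single representative, where we show that the original statement
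is false.
\item The same argument covers groups of unequal sizes, without the concavity
assumption of the original proof, and it covers multiple issues.
\end{enumerate}
The idea is that a small assembly is more likely to be almost unanimously wrong than a
large assembly is to be wrong at all.
\end{abstract}

\section{Introduction}

A population of $n$ voters faces a question with two answers, one of them correct. It
splits into groups, and one representative from each group takes part in a majority
vote. Larger groups can supply better representatives, but there are fewer of them.

For example, let each voter's chance of being right be uniform on $[0,1]$, and let a
group of $K$ voters send its best member, who then errs with probability $1/(K+1)$.
Take $n$ divisible by $300$. With groups of three, there are at most $2^{n/3}$ failing
patterns of votes, each of probability at most $(3/16)^{n/6}$. So the vote fails with
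probability at most $(3/4)^{n/6}<e^{-0.047n}$. With groups of one hundred, the single
pattern in which everybody errs already has probability $101^{-n/100}>e^{-0.047n}$.
The small groups win.

\citet{MX} proved a general theorem of this kind, using two-sided estimates of binomial
tails. The example uses much less.

\medskip\noindent{\bf Key question.}
Does the comparison in the example suffice for the general theorem, including its
explicit constant?

\subsection{Our Contributions}

It does. The core is one comparison, which treats equal and unequal groups together.
Below, $K_*$ is a group size whose representative is better than a fair coin, and $c$
is the constant of \citet{MX}, given in~\eqref{eq:c}.

\medskip\noindent{\bf Theorem~\ref{thm:compare} (few groups lose, informally put).}
If a representative's error decays at most polynomially in the size of her group, then
any partition into $L$ groups with $2\le L\le n/(cK_*)$ is strictly worse than the
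partition into groups of size $K_*$.

\medskip\noindent{\bf Theorems~\ref{thm:hom} and~\ref{thm:general} (optimal partitions,
informally put).}
Apart from a boundary case in which a single group is optimal:
\begin{enumerate}
\item The optimal homogeneous group size is at most $cK_*$.
\item An optimal unrestricted partition has at least $\lfloor n/K_*\rfloor/c$ groups.
\end{enumerate}

These are Theorems 2 and 3 of \citet{MX}; we use the numbering of the arXiv version.
Both are immediate from Theorem~\ref{thm:compare} when the optimum has two or more
groups, and a few further lines deal with one group. Under the original hypotheses,
each boundary case is confined to one value of $\lfloor n/K_*\rfloor$, and requires that
a representative of $K_*$ voters be right more than $99.99\%$ of the time. The exclusions
cannot be dropped: Section~\ref{sec:examples} gives a counterexample to each original
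statement. They have no effect on the conclusion that the optimal group size is bounded.

Finally, Theorem~\ref{thm:multi} extends the results to $d$ issues, with half the
original coefficient of $\ln d$.

\subsection{Related Work and Discussions}

The model, which extends the jury theorem of \citet{Condorcet}, and the theorems are due
to \citet{MX}. We know of no proof other than theirs. For homogeneous groups, it uses
five lemmas on binomial tails and near-central binomial coefficients, and splits into
cases according to whether the competing representatives are better than a fair coin.
For unequal groups, it adds a concave interpolation, a lemma on Poisson-binomial
majorities, and a comparison result cited from \citet{Fey}. None of these is used here.
We keep two of their ideas: groups of size $K_*$ serve as the benchmark, and a tangent
line compares a power with an exponential (Lemma~\ref{lem:tangent}).

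The count in Lemma~\ref{lem:count} is the classical Bhattacharyya--Chernoff bound for a
repetition code; see \citet[Chapter 5]{Gallager}. Bounding a tail from below by one
outcome is also a standard device. Our contribution is to show that this crude lower
bound is enough for the original constant. Since it is a product over groups, it also
makes equal sizes unnecessary.

\citet{RLH} obtain a linear optimal assembly size in a different model, where the best
voters of the whole population are chosen. They compare assemblies of sizes $k$ and
$k+2$. \citet{AM} study the tradeoff between the size of a jury and the time its members
have to learn.

\section{The Model of Representative Democracy}

We recall the definitions of \citet{MX}.

\begin{dfn}[Competence and failure]
A \emph{group competence function} is any function $\mu:\mathbb N\to[0,1]$. A
\emph{partition} $\vec K=(K_1,\dots,K_L)$ is a list of positive integers with sum $n$.
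Its $L$ representatives vote independently, and the $i$th is right with probability
$\mu(K_i)$. The vote \emph{fails} if at least $L/2$ of them are wrong. We write
$W(\vec K)$ for the probability of failure.
\end{dfn}

The cost of voting is constant throughout, so ``optimal'' means minimizing $W$.

\begin{dfn}[Homogeneous groups]
For $1\le K\le n$, the partition $\vec H_K$ has $\lfloor n/K\rfloor$ groups of size $K$,
with the leftover voters added to the last group. Let $K^*_{\rm hom}(n)$ be the smallest
$K$ that minimizes $W(\vec H_K)$.
\end{dfn}

A rule for ties is needed because every $K>n/2$ gives the same one-group partition $(n)$.

We assume throughout the hypotheses of the original theorem: for some
$K_*\in\mathbb N$, $0<\epsilon<\frac12$, $A>0$ and $\alpha\ge0$,
\begin{equation}\label{eq:hyp}
\mu(K_*)\ge\tfrac12+\epsilon,\qquad\qquad
\mu(K)\le 1-A/K^\alpha\quad\text{for all }K\in\mathbb N.
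\end{equation}
With $\lambda=-\ln(1-4\epsilon^2)$ and $0\ln0=0$, the original constant is
\begin{equation}\label{eq:c}
c=\frac4\lambda\left(\ln\frac{32}{9\epsilon^2A}+\alpha\ln\frac{4\alpha K_*}{e\lambda}\right).
\end{equation}
We abbreviate
\[
t=e^{-\lambda/4}=(1-4\epsilon^2)^{1/4}<1,\qquad x=n/K_*,\qquad m=\lfloor x\rfloor,
\]
and, when $n\ge K_*$, we write $W_*=W(\vec H_{K_*})$.

\section{Optimal Groups for One Issue}

\subsection{The Main Comparison}

\begin{thm}[Few groups lose]\label{thm:compare}
If $\vec K$ has $L$ groups and $2\le L\le n/(cK_*)$, then $W(\vec K)>W_*$.
\end{thm}

The proof bounds both sides by powers of $t$. The first lemma handles the benchmark, and
the second handles one competing representative.

\begin{lem}[Counting patterns]\label{lem:count}
Let $n\ge K_*$ and $j=\lfloor (m-1)/2\rfloor$. Then $W_*\le 2t^{4j}\le 2t^{2x-6}$. If
$\mu$ is non-decreasing, then also $W_*\le t^{2m}$.
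\end{lem}

\begin{proof}
Let $p=\mu(K_*)$ and $q=1-p$, so $q<p$ and $4pq\le t^4$. Failure takes $j+1$ wrong votes,
hence at least $j$ among the first $m-1$. Each such pattern of these $m-1$ votes has
probability at most $q^jp^{m-1-j}\le(pq)^j$, and there are at most
$2^{m-1}\le2\cdot4^j$ patterns. Thus $W_*\le2t^{4j}$, and $4j\ge2m-4>2x-6$.

If $\mu$ is non-decreasing, lower the last representative's competence to $p$, which
cannot make failure less likely. Each of the at most $2^m$ failing patterns then has
probability at most $(pq)^{m/2}$.
\end{proof}

\begin{lem}[Tangent bound]\label{lem:tangent}
For all real $k>0$ we have $A/k^\alpha\ge14\,t^{\,c+k/K_*}$. Moreover,
$A/K_*^\alpha\le t^4$ and $c>3$.
\end{lem}

\begin{proof}
For $\alpha>0$, put $z=4\alpha K_*/\lambda$. By~\eqref{eq:c} and the inequality
$e^u\ge eu$ at $u=k/z$,
\[
t^{\,c+k/K_*}=\frac{9\epsilon^2A}{32}\left(\frac ez\,e^{-k/z}\right)^{\alpha}
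\le\frac{A}{14\,k^\alpha}.
\]
For $\alpha=0$, use $t^c=9\epsilon^2A/32<A/14$. Taking $k=K_*$ and
using~\eqref{eq:hyp} gives
$t^{c+1}<A/K_*^\alpha\le\frac12-\epsilon\le1-4\epsilon^2=t^4$, so $c>3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $y=x/L\ge c>3$, so the average group size is $yK_*$. Order the groups so that the
last is a largest. The others contain at most $(L-1)yK_*$ voters, and the vote fails if
their $L-1\ge L/2$ representatives are all wrong. By Lemmas~\ref{lem:tangent}
and~\ref{lem:count},
\[
W(\vec K)\ \ge\ \prod_{i=1}^{L-1}\frac{A}{K_i^\alpha}
\ \ge\ 14\,t^{(L-1)(c+y)}
\ \ge\ 14\,t^{2(L-1)y}
\ =\ 14\,t^{2x-2y}
\ >\ 2\,t^{2x-6}\ \ge\ W_*.\qedhere
\]
\end{proof}

\subsection{Optimal Group Size: Homogeneous Groups}

\begin{thm}[Optimal homogeneous group size]\label{thm:hom}
We have $K^*_{\rm hom}(n)\le cK_*$, unless all three of the following hold:
$\lfloor n/K_*\rfloor=6$, $\epsilon>0.4999$, and $\mu$ decreases somewhere. In that case
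$K^*_{\rm hom}(n)\le\max\{c,4\}K_*$.
\end{thm}

\begin{proof}
Suppose $K=K^*_{\rm hom}(n)>cK_*$. Then $\vec H_K$ has at most $n/(cK_*)$ groups, so by
Theorem~\ref{thm:compare} it has only one, and $K=\lfloor n/2\rfloor+1$ by minimality.

From $K>3K_*$ we get $m\ge6$. With $j$ as in Lemma~\ref{lem:count}, we have $x<2j+3$, and
$2cK_*<2K\le n+2\le(m+2)K_*$ gives $2c<2j+4$. Apply Lemma~\ref{lem:tangent} at the
geometric mean $k=\sqrt{nK_*}$:
\[
W((n))\ \ge\ \frac A{n^\alpha}\ =\ \frac{(A/k^\alpha)^2}{A/K_*^\alpha}
\ \ge\ 196\,t^{2c+2\sqrt x-4}\ \ge\ 196\,t^{2j+2\sqrt{2j+3}}.
\]
If $m\ge7$, then $j\ge3$ and the exponent is at most $4j$. So $W((n))>W_*$, a
contradiction.

If $m=6$, then $j=2$ and $W((n))\ge196\,t^{10}$. This exceeds $t^{12}$, and it exceeds
$2t^8$ when $\epsilon\le0.4999$, since then $t^2>1/98$. So Lemma~\ref{lem:count} gives the
same contradiction unless all three conditions hold. If they do, then
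$K\le(7K_*+1)/2\le4K_*$.
\end{proof}

\subsection{Optimal Number of Representatives: Unequal Groups}

Let $L^*(n)$ be the number of groups in any partition that is optimal among all
partitions. The original bound on $L^*(n)$ assumes that $\mu$ is concave. A concave
$\mu:\mathbb N\to[0,1]$ is non-decreasing, since otherwise it would eventually be
negative. So part (ii) below covers that setting.

\begin{thm}[Optimal number of representatives]\label{thm:general}\leavevmode
\begin{enumerate}
\item[(i)] If $n\ge(c+6)K_*$ or $\epsilon\le\frac25$, then $L^*(n)>n/(cK_*)$, and every
optimal homogeneous group size, however ties are broken, is less than $cK_*$.
\item[(ii)] If $\mu$ is non-decreasing, then $L^*(n)\ge\lfloor n/K_*\rfloor/c$, unless
both $\lfloor n/K_*\rfloor=\lceil c\rceil$ and $\epsilon>0.4999$.
\end{enumerate}
\end{thm}

\begin{proof}
The claims are trivial unless $x\ge c$ in (i) and $m>c$ in (ii). By
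Theorem~\ref{thm:compare}, it is enough to show $W((n))>W_*$. Lemma~\ref{lem:tangent}
gives $W((n))\ge14\,t^{c+x}$.

In (i) this exceeds $2t^{2x-6}$: either $c+x\le2x-6$, or $c+x\le2x$ and
$t^6\ge0.216>\frac17$.

In (ii) it exceeds $t^{2m}$: either $m\ge c+1$, so that $c+x<2m$, or
$\epsilon\le0.4999$, in which case $14t>1$ and $c+x<2m+1$.
Lemma~\ref{lem:count} finishes both parts.
\end{proof}

The companion result on the shape of the optimum \citep[Theorem 4]{MX} is independent of
these bounds. It says that if $\mu$ is non-decreasing and log-concave and $1-\mu$ is
log-convex, then some best partition into $L$ groups has sizes differing by at most one.
Its original proof is already short, and amounts to the following. If two sizes differ by
two or more, move a voter from the larger group to the smaller. The chance that both
representatives are right does not fall, and the chance that both are wrong does not
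rise, so $W$ does not rise. The process ends because $\sum_iK_i^2$ falls.

\subsection{Examples: The Exclusions Are Needed}\label{sec:examples}

These examples play no part in the proofs. Both satisfy~\eqref{eq:hyp}. They use the
fact that $\mu$ may be any function \citep[Definition 2]{MX}; we do not claim that they
arise from a distribution of individual voters.

Fix $b>1$, put $A=b^{-\alpha}$ and $\frac12-\epsilon=(bK_*)^{-\alpha}$, and let
$\alpha\to\infty$. Then $4\alpha/\lambda\to\beta:=4/\ln(bK_*)$, so~\eqref{eq:c} gives
\[
c\ \longrightarrow\ 4+\beta(\ln\beta-1).
\]

\begin{ex}[Homogeneous groups]\label{ex:hom}
Take $K_*=3$, $b=2$ and $n=20$, so that $c\to3.56\ldots<11/3$. Let
$\mu(3)=1-6^{-\alpha}$, $\mu(20)=1-40^{-\alpha}$, and $\mu=0$ elsewhere. The partition
$\vec H_3=(3,3,3,3,3,5)$ fails whenever its first two representatives err, so
$W(\vec H_3)\ge36^{-\alpha}$. Every other $\vec H_K$ with $K\le10$ fails with certainty.
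One group fails with probability only $40^{-\alpha}$. Hence, for large $\alpha$, every
optimal size is at least $11>cK_*$.\hfill$\blacksquare$
\end{ex}

\begin{ex}[Unequal groups, concave $\mu$]
Take $K_*=2$, $b=2.2$ and $n=9$, so that $c\to3.98\ldots<4$. Let $\mu(1)=0$,
$\mu(2)=1-4.4^{-\alpha}$, and $\mu(K)=1-19.8^{-\alpha}$ for $K\ge9$, with $\mu$ linear
between $2$ and $9$. This function is concave for large $\alpha$, and it
satisfies~\eqref{eq:hyp} because $A/K^\alpha$ is convex and decreasing.

Consider a partition with $L\ge2$. Its singletons always err. It has $s\le4$ other
groups, each of which errs with probability at least $1-\mu(8)\ge4.4^{-\alpha}/7$, and
errors in $\min\{s,2\}$ of them cause failure. So
$W\ge19.36^{-\alpha}/49>19.8^{-\alpha}=W((9))$ for large $\alpha$. Hence
$L^*(9)=1<4/c=\lfloor n/K_*\rfloor/c$.\hfill$\blacksquare$
\end{ex}

The discrepancy in Example~\ref{ex:hom} can be traced to Lemma 5 of \citet{MX}. For five
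representatives of competence $p$ and one of competence $0$, that lemma gives failure
probability $O((1-p)^3)$ as $p\to1$. The true order is $(1-p)^2$.

\section{Optimal Groups for Multiple Issues}

Now each representative votes on $d$ issues. Different representatives are independent,
but one representative's votes may be correlated across issues. Let $\mu_i(K)$ be the
chance that the representative of $K$ voters is right on issue $i$, and let $W$ be the
probability that the vote fails on at least one issue. Theorem 7 of \citet{MX} has the
constant $c+8(\ln d)/\lambda$ in this setting.

\begin{thm}[Multiple issues]\label{thm:multi}
Suppose every $\mu_i$ satisfies~\eqref{eq:hyp}. Then
Theorems~\ref{thm:compare}--\ref{thm:general} hold with $c_d=c+4(\ln d)/\lambda$ in place
of $c$, where monotonicity of $\mu$ means monotonicity of every $\mu_i$.
\end{thm}

\begin{proof}
By the union bound, the upper bounds in Lemma~\ref{lem:count} hold after multiplication
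by $d$. For lower bounds, count only failure on the first issue. Since $t^c=d\,t^{c_d}$,
Lemma~\ref{lem:tangent} reads $A/k^\alpha\ge14d\,t^{\,c_d+k/K_*}$, and $c_d>3$. Each lower
bound on $W$ in the three proofs uses this inequality at least once, so it gains a
factor $d$ as well.
\end{proof}

\section{Summary and Future Work}

The bound on the optimal group size follows from a count of the failing vote patterns for
small groups and from one failing event for large groups. This recovers the original
constant, outside a boundary case where that constant can fail, and extends to unequal
groups and to several issues.

We have not tried to improve $c$, and it would be interesting to find the best constant
for given $\epsilon$, $A$, $\alpha$ and $K_*$. Another question is whether the boundary
cases disappear when $\mu$ is required to come from selecting among i.i.d.\ voters.

\end{document}
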